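# How Far Is Periodic Generation from Minimizing Age in a FCFS Queue at a Fixed Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information (AoI) measures how old the newest update at a destination is. In a first come first serve (FCFS) queue with exponential service, periodic generation is known to minimize average age among renewal processes of a given rate. We determine how far this extends to general service. Throughout, the update rate is held at $\lambda$, the load is $\rho<1$, and the service times are i.i.d. with finite variance and independent of the generation process. We show that periodic generation is optimal among renewal processes, for every service time distribution, if and only if $\rho\le 1/2$. If all stationary ergodic generation processes are allowed, then at every load it is beaten under some service time distribution. The largest possible saving in average age is at most $\rho(1-\rho)/\lambda$. It is asymptotic to $\rho^2/(32\lambda)$ in light traffic and to $(1-\rho)/(6\lambda)$ in heavy traffic.

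## I. Introduction

Sensors in monitoring and control systems often report at a prescribed rate, with no feedback from the queue that carries their reports. The designer can then choose only how the reports are spaced. The usual choice is to space them equally. We ask what this choice costs in age of information, which is the time since the newest delivered update was generated.

Average age for the FCFS M/M/1, M/D/1, and D/M/1 queues was computed in [2]. Talak, Karaman, and Modiano [1] posed the problem of minimizing age over generation and service time distributions, with both rates fixed. For FCFS, they showed that D/D/1 is the best G/G/1 queue and that D/M/1 is the best G/M/1 queue. They concluded that determinacy is optimal under FCFS, in contrast with preemptive and infinite server queues; see also [3]. These results do not say how to generate updates when a general service time distribution is given.

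The closest other work is that of Inoue et al. [4]. They bound the average age of the FCFS queue under renewal generation, through the covariance of inter-generation time and delay. Their bounds do not decide whether periodic generation is best. It is known to be best among renewal processes for preemptive queues with exponential service [1], [4], [5]. The choice of rate for a periodic source is studied in [6], and sources with feedback in [7]. For mean delay, and hence for peak age, the optimality of periodic arrivals is classical [8]–[10].

We show that average age behaves differently. We first consider renewal generation with inter-generation time $X$. We prove that its average age is at least that of periodic generation plus $(\frac12-\rho)\lambda\operatorname{Var}(X)$, and that the coefficient is the best possible at every load. The G/M/1 result of [1] therefore extends to all service time distributions exactly when $\rho\le1/2$.

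We then allow dependent inter-generation times, and find that no load is safe. Our main results give the largest saving over periodic generation, with exact constants, in light and in heavy traffic. The limits on the saving hold for all stationary ergodic generation processes and all finite-variance service time distributions. They are approached by cyclic schedules under two-point service.

As in [1], every comparison is between sources of the same rate. We make no claim of beating a periodic source whose rate is also optimized.

Section II gives the model, and Section III derives two expressions for the saving. Renewal and stationary generation are treated in Sections IV and V. Section VI concludes.

## II. Age of Information

Let $X_j\ge0$ be the time between the generation of packets $j$ and $j+1$, which we call a *gap*. The service times $S_j\ge0$ are i.i.d., with mean $1/\mu$ and finite variance.

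A *schedule* is a stationary ergodic sequence $(X_j)_{j\in\mathbb Z}$, with mean $1/\lambda$ and finite variance, that is independent of the service times. Renewal processes are schedules, and so are cyclic patterns started at a uniformly random position. We assume $0<\rho=\lambda/\mu<1$.

The stationary waiting time of packet $j$ is [11]
$$W_j=\max_{k\ge0}\sum_{i=j-k}^{j-1}(S_i-X_i),\tag{1}$$
and its system time is $T_j=W_j+S_j$. The peak age is $1/\lambda+\mathbb E[T_0]$. The average age is [2], [4]
$$A=\lambda\left(\tfrac12\mathbb E[X_0^2]+\mathbb E[X_0W_1]\right)+\frac1\mu.\tag{2}$$

A bar marks a quantity in the *periodic queue*, which has the same service times and $X_j\equiv1/\lambda$. Its average age $\bar A$ is finite, because the service times have finite variance [12, Ch. X]. We study the normalized saving
$$\Delta=\lambda(\bar A-A).$$
Schedules with $A=\infty$ satisfy all our bounds trivially, so we assume $A<\infty$.

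In all proofs we choose the time unit so that $\lambda=1$. Then $\mathbb E[S]=\rho$, and we write $\delta=1-\rho$. A variable without an index refers to packet $0$.

## III. FCFS Queues

The server is busy for time $B_j=\min(T_j,X_j)$ during gap $j$, and idle for time $I_j=X_j-B_j$. Define
$$y_j=1-X_j,\qquad \sigma^2=\mathbb E[y^2],\qquad Y_n=\sum_{j=0}^{n-1}y_j,\qquad R_n=\sum_{j=0}^{n-1}(S_j-1).$$

We divide the packets into *cycles* using the periodic queue. Packet $j$ starts a cycle if $\bar W_j=0$, and ends one if $\bar T_j\le1$. Cycles depend only on the service times.

Let $p=\mathbf P[\bar W=0]$ and $N=\min\{n\ge1:R_n\le0\}$. Let $K_j$ be the number of packets that precede $j$ in its cycle. Then $\mathbf P[K=k]=p\,\mathbf P[N>k]$, so $p\,\mathbb E[N]=1$. Splitting on the value of $K_0$ and shifting indices gives
$$\mathbb E[Z_0;\ \bar T_0\le1]=\mathbb E[Z_{N-1};\ \bar W_0=0]\tag{3}$$
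for any integrable stationary function $Z_j$ of the gaps and service times.

We compare the two queues by keeping only the term $k=K_j$ in (1):
$$V_j=\bar W_j+\sum_{i=j-K_j}^{j-1}y_i,\qquad e_j=W_j-V_j\ge0,\qquad L=\mathbb E[e].$$
This is the tangent-line form of the convexity argument used for delay in [9].

**Lemma 1.** *For every schedule, $\mathbb E[B]=\rho$, $\mathbb E[I]=\delta$, and $L=\mathbb E[W]-\mathbb E[\bar W]<\infty$. Further,*
$$\Delta=\sum_{k\ge0}\mathbf P[K>k]\,\mathbb E[y_0y_k]-\frac{\sigma^2}{2}-\mathbb E[X_0e_1],\tag{4}$$
$$2\Delta=\mathbb E[1-\bar B^2]-\mathbb E[X^2-B^2]-2\rho L.\tag{5}$$

*Proof:* With constant gaps $d\in(\rho,1)$, the waiting time has finite mean and is at least $\bar W+(1-d)K$. Hence $\mathbb E[K]<\infty$. Substituting $W_1=V_1+e_1$ in (2), and using the independence of gaps and service times, gives (4). Independence also gives $\mathbb E[V]=\mathbb E[\bar W]$.

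Next, $W_0+S_0=W_1+B_0$, and $B_0=X_0$ whenever $W_1>0$. Squaring, as in [13], we get
$$W_1^2-W_0^2=(2W_0S_0+S_0^2)-(2X_0W_1+B_0^2).$$
An increment of a finite stationary sequence has mean zero whenever its mean is defined. Therefore
$$\mathbb E[B]=\rho,\qquad 2\rho\,\mathbb E[W]+\mathbb E[S^2]=2\,\mathbb E[X_0W_1]+\mathbb E[B^2].\tag{6}$$
In particular, $\mathbb E[W]<\infty$. Substituting (6) in (2), for both queues, gives (5). ∎

The proof of (6) applies to any stationary ergodic gaps that are independent of the service times and have a finite mean above $\rho$. Also, $\bar W_1>0$ implies $\bar B_0=1$, so
$$\mathbf P[K>0]=1-p\le\rho.\tag{7}$$

## IV. Renewal Generation

We first consider i.i.d. gaps, which is the setting of [1].

**Theorem 1.** *For every renewal schedule and every service time distribution of finite variance,*
$$A\ \ge\ \bar A+\left(\tfrac12-\rho\right)\lambda\operatorname{Var}(X).$$
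*At no $\rho\in(0,1)$ can $\frac12-\rho$ be replaced by a larger number. Hence periodic generation minimizes average age among renewal schedules of the same rate, for all such service time distributions, if and only if $\rho\le1/2$.*

The examples come from the following lemma, which we use again in Section V.

**Lemma 2.** *Let $x=\sqrt D$, where $D$ is a positive non-square integer. Let $S=x$ with probability $\rho/x$, and $S=0$ otherwise. Let $X_j=1-\epsilon\xi_j$, where $(\xi_j)$ is the symmetric stationary Markov chain on $\{-1,1\}$ with $\mathbb E[\xi_0\xi_k]=a^k$, for some $a\in[0,1)$. Then, as $\epsilon\downarrow0$,*
$$\Delta=\epsilon^2\Big(\sum_{k\ge0}a^k\,\mathbf P[K>k]-\frac12\Big)+o(\epsilon^2).$$
*Moreover, $\mathbf P[K>k]\ge\rho-(k+1)\rho/x$ for all $k\ge0$.*

*Proof:* By (4), the expansion follows once we show $\mathbb E[e]=o(\epsilon^2)$.

Fix $d\in(\rho,1)$ and let $\epsilon<1-d$. Let $K^*$ be the analogue of $K_0$ for constant gaps $d$. It has an exponential tail, by Hoeffding's inequality. Packet $-K^*$ does not wait in either of our two queues. So $K\le K^*$, and the maximum defining $W_0$ is attained at some $k\le K^*$.

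A sum of $n\ge1$ terms $S_j-1$ equals $lx-n$ for some integer $0\le l\le n$, and
$$|lx-n|=\frac{|l^2D-n^2|}{lx+n}\ge\frac1{(x+1)n}.$$
Suppose $e_0>0$, and put $n=|k-K|\ge1$. In the periodic queue, term $k$ of (1) is below term $K$ by at least $1/((x+1)n)$. The perturbation changes this difference by at most $\epsilon n$. Hence $K^*\ge n>((x+1)\epsilon)^{-1/2}$ and $e_0\le\epsilon K^*$. The exponential tail now gives $\mathbb E[e]=o(\epsilon^2)$.

Finally, $\bar B=0$ unless $K>0$ or $S=x$. Thus $\rho\le\mathbf P[K>0]+\rho/x$. The last claim follows because $\mathbf P[K=i]\le\mathbf P[N>1]=\rho/x$ for each $i\ge1$. ∎

*Proof of Theorem 1:* For i.i.d. gaps, only the term $k=0$ survives in the sum in (4). By (7), $\Delta\le(\rho-\frac12)\sigma^2$.

Lemma 2 with $a=0$ gives renewal schedules with $\sigma^2=\epsilon^2$ and
$$\Delta\ge\left(\rho-\frac\rho x-\frac12\right)\sigma^2+o(\sigma^2).$$
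Since $x$ can be arbitrarily large, the coefficient cannot be improved. ∎

The failure for $\rho>1/2$ does not need atoms or zero service times. Fix an example above with $\Delta>0$. Replace $S_j$ by $(1-\theta)S_j+\theta S_j'$, where the $S_j'$ are independent and uniform on $[0,2\rho]$. For small $\theta$, the queue with gaps $d$ still dominates, so waiting times change by $O(\theta K^*)$. Thus $\Delta$ stays positive, and the service time now has a density.

**Average Age vs Packet Delay:** Since $L\ge0$, no schedule has a smaller mean delay or peak age than the periodic one. Average age differs because (2) weights each waiting time by the gap before it. Jitter makes the heavily weighted packets wait less, but only while there is a backlog. It can pay once packets wait more than half of the time.

## V. Stationary Generation

We now allow all schedules. Define
$$\Gamma(\rho)=\sup\ \lambda(\bar A-A),$$
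where the supremum is over all schedules and all finite-variance service time distributions with load $\rho$.

**Theorem 2.** *For every $\rho\in(0,1)$, we have $0<\Gamma(\rho)\le\rho(1-\rho)$.*

*Proof:* In Lemma 2, the sum $\sum_k a^k\mathbf P[K>k]$ exceeds $1/2$ when $a$ is close to $1$ and $x$ is large. Hence $\Gamma(\rho)>0$.

For the upper bound, $\mathbb E[\bar B^2]\ge\rho^2$ and $\mathbb E[X^2-B^2]\ge\mathbb E[I^2]\ge\delta^2$. Then (5) gives
$$\Delta+\rho L\le\tfrac12(1-\rho^2-\delta^2)=\rho\delta.\tag{8}$$
The bound follows since $L\ge0$. ∎

We next find the exact behavior of $\Gamma$ at both ends of the load range.

### A. Light Traffic

Here the best saving is approached by alternating between two nearby periods.

**Theorem 3.** *As $\rho\to0$,*
$$\Gamma(\rho)=\frac{\rho^2}{32}+O(\rho^3).$$

*Proof:* The upper bound is proved in Appendix A. For the construction, let $\rho$ be small, $m=\lceil2/\rho\rceil$, and $x=m+\frac12$. Let $S=x$ with probability $\rho/x$, and $S=0$ otherwise.

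Use the cyclic schedule with $Mm$ gaps of length $d_1=x/m$, followed by $M(m+1)$ gaps of length $d_2=x/(m+1)$. Its mean gap is $1$, and
$$\sigma^2=\frac1{4m(m+1)}\le\frac{\rho^2}{16}.$$
This queue is dominated by the one with constant gaps $d_2>\rho$. Once the latter empties within a block of gaps $d_i$, our queue agrees with the constant-gap $d_i$ queue for the rest of that block. By dominated convergence, $\mathbb E[B^2]$ and $\mathbb E[W]$ converge, as $M\to\infty$, to the corresponding mixtures of their constant-gap values.

With constant gaps $d\in\{d_1,d_2\}$, every service time is a multiple of $d$, so $B\in\{0,d\}$. By (6),
$$\mathbb E[B^2]=\rho d,\qquad \mathbb E[W]=\omega(d):=\frac{\rho(x-d)}{2(d-\rho)}.$$
Equation (6) also gives $\mathbb E[\bar W]\ge\omega(1)$. Since $\omega''=O(1)$ on $[d_2,d_1]$, in the limit we have $\mathbb E[B^2]=\rho$ and $L=O(\sigma^2)$. Then (5) becomes
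$$2\Delta=\mathbb E[\bar B(1-\bar B)]-\sigma^2-O(\rho^3).$$
A cycle made of one service time $x$ followed by $m$ zeros ends with $\bar B=1/2$. So the expectation is at least
$$\frac p4\cdot\frac\rho x\left(1-\frac\rho x\right)^m=\frac{\rho^2}8-O(\rho^3).$$
Thus $\Gamma(\rho)\ge\rho^2/32-O(\rho^3)$. ∎

### B. Heavy Traffic

Here the best saving is approached by rounding the periodic generation times to a grid.

**Theorem 4.** *As $\rho\to1$,*
$$\frac{\Gamma(\rho)}{1-\rho}\to\frac16.$$

*Proof:* The upper bound is proved in Appendix B. For the construction, fix an integer $m\ge5$ and let $x=1+1/m$. Let $S=x$ with probability $\rho/x$, and $S=0$ otherwise.

Put $f(t)=x\lfloor t/x\rfloor$. Generate packet $j$ at time $f(j+\Theta)$, where $\Theta$ is uniform on $[0,x)$. This is the cyclic schedule with $m$ gaps of length $x$ and one gap of length $0$. It is a regular sequence in the sense of [14].

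The map $f$ commutes with maxima and with adding multiples of $x$. So (1) gives
$$W_j=f(j+\Theta+\bar W_j)-f(j+\Theta).$$
Averaging over $\Theta$ shows that $L=0$. Both $X$ and $B$ lie in $\{0,x\}$, so $\mathbb E[X^2-B^2]=x\delta$. By (5),
$$2\Delta=\mathbb E[\bar B(1-\bar B)]-\delta/m.$$

The variable $m\bar W$ is the maximum of a random walk with steps $+1$ and $-m$. It is therefore geometric, say $\mathbf P[m\bar W=k]=(1-z)z^k$. We have $\bar B<1$ exactly when $S=0$ and $\bar W<1$, and then $\bar B=\bar W$.

Since $\delta=\mathbb E[1-\bar B]\ge(1-z)/(m+1)$, we get $z\to1$ as $\rho\to1$. Hence
$$\frac{\mathbb E[\bar B(1-\bar B)]}{\delta}=\frac{\sum_{k=0}^{m-1}z^k\frac km\left(1-\frac km\right)}{\sum_{k=0}^{m-1}z^k\left(1-\frac km\right)}\longrightarrow\frac{m-1}{3m}.$$
So $\Delta/\delta\to(m-4)/(6m)$. Letting $m\to\infty$ gives $\liminf\Gamma(\rho)/\delta\ge1/6$. ∎

Because $L=0$, this schedule lowers average age while leaving mean delay and peak age unchanged.

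## VI. Conclusion

We studied whether periodic generation minimizes average age in a FCFS queue with a fixed update rate and no feedback. Among renewal processes, it does so for every finite-variance service time distribution exactly when $\rho\le1/2$. Among stationary ergodic processes, it can fail at every load.

The failure is small. The largest saving is asymptotic to $\rho^2/32$ periods in light traffic and to $(1-\rho)/6$ periods in heavy traffic. We have not determined $\Gamma(\rho)$ at intermediate loads, or the largest saving within the renewal class for $\rho>1/2$.

## Appendix

### A. Proof of the Upper Bound in Theorem 3

We first bound the effect of changing the gaps on the busy times.

**Lemma 3.** *Let $X'$ and $X''$ be jointly stationary ergodic gap sequences, independent of the service times, with finite means above $\rho$. If $X''\ge d$ for a constant $d>\rho$, then*
$$\mathbb E|B'-B''|\le\frac{2\rho}{d}\,\mathbb E|X'-X''|.$$

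*Proof:* Let $\hat X=\max(X',X'')$. Let $T^*$ be the system time under constant gaps $d$. By (1), $\hat T\le T'$ and $\hat T\le T^*$. Hence
$$(\hat B-B')^+\le\min(\hat T,\hat X)-\min(\hat T,X')\le\int_{X'}^{\hat X}\mathbb I\{T^*>t\}\,dt.$$
The variable $T^*$ is independent of the gaps. The function $\mathbf P[T^*>t]$ is nonincreasing, and $\hat X\ge d$. So its average over $[X',\hat X]$ is at most its average over $[0,d]$, which is $\rho/d$ by (6).

Since $\mathbb E[\hat B]=\mathbb E[B']$, we get $\mathbb E|\hat B-B'|\le(2\rho/d)\,\mathbb E[\hat X-X']$. Add the same bound for $X''$. ∎

Let $\rho\le1/14$ and $\epsilon=7\rho$. All implied constants below are absolute.

**1. Clipping the gaps:** Let $X^c$ be $X$ clipped to $[1-\epsilon,1+\epsilon]$. Put
$$\eta=\mathbb E|X-X^c|,\qquad \tau^2=\mathbb E[(1-X^c)^2]\le\epsilon^2.$$
The function $G(b)=b^2-((b-1-\epsilon)^+)^2$ is 3-Lipschitz on $[0,\infty)$. Since $B\le X$,
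$$B^2-y^2\le G(B)-\left[y^2-((|y|-\epsilon)^+)^2\right].$$
The bracket has mean $\tau^2+2\epsilon\eta$. Lemma 3 with $d=1/2$ gives $\mathbb E[G(B)]\le\mathbb E[(B^c)^2]+12\rho\eta$. By (5) and $L\ge0$,
$$2\Delta\le\mathbb E[(B^c)^2]-\mathbb E[\bar B^2]-\tau^2-2\rho\eta.$$

From here on, $X,y,Y,W,V,e,T,B,I$ refer to the clipped gaps. Thus $|y|\le\epsilon$, $|\mathbb E[y]|\le\eta$, and $\mathbb E[y^2]=\tau^2$. Lemma 3 with $X''\equiv1$ gives
$$\mathbb E|B-\bar B|\le2\rho\epsilon.\tag{9}$$
So $|\mathbb E[By]|\le\rho\eta+2\rho\epsilon^2$. Using $B^2=B-By-BI$ and $\bar B^2=\bar B-\bar B\bar I$, we obtain
$$2\Delta\le\mathbb E[\bar B\bar I-BI]-\tau^2-\rho\eta+O(\rho^3).\tag{10}$$

**2. Summing over cycles:** Write $n=N-1$. The product $\bar B\bar I$ vanishes except at the end of a cycle. So (3) gives
$$\mathbb E[\bar B\bar I-BI]\le\mathbb E[\bar B_n\bar I_n-B_nI_n;\ \bar W_0=0].$$
Work on the event $\{\bar W_0=0\}$, and let $n_0=\min\{1/(2\tau),\,4/\rho\}$. If $n>n_0$, we use $\bar B_n\bar I_n\le1/4\le n/(4n_0)$.

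If $n\le n_0$, put $t=V_n+S_n$ and define the error
$$Q=\left(t(X_n-t)-B_nI_n\right)^+.$$
Set $Q=0$ in all other cases. We have $t(X_n-t)=(\bar B_n+Y_n)(\bar I_n-Y_{n+1})$. By the Cauchy–Schwarz inequality, its mean given the service times is at least
$$\bar B_n\bar I_n-\eta(n+\bar B_n)-n(n+1)\tau^2.$$
Now $\mathbb E[n+\bar B_n;\bar W_0=0]=\mathbb E[\bar B]=\rho$ and $n_0\tau^2\le1/(4n_0)$. Therefore
$$\mathbb E[\bar B\bar I-BI]\le\frac{\rho}{4n_0}+\rho\tau^2+\rho\eta+\mathbb E[Q].$$
Also, $\rho/(4n_0)=\max\{\rho\tau/2,\rho^2/16\}\le\tau^2+\rho^2/16$. Substituting in (10),
$$2\Delta\le\frac{\rho^2}{16}+\mathbb E[Q]+O(\rho^3).$$

**3. Bounding the error:** It remains to show $\mathbb E[Q]=O(\rho^3)$. We have $B_nI_n=T_n(X_n-T_n)^+$ and $T_n=t+e_n\ge t$. So $Q>0$ implies
$$0<t<X_n<2,\qquad T_n>X_n/2\ge1/4,\qquad Q\le t\min(e_n,2).$$
By (1), $e_n=\max\{W_0,-V_1,\dots,-V_n\}$, where $V_k=R_k+Y_k$. We split $\{Q>0\}$ into two cases.

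*Case $e_n=W_0$.* If $n=0$ then $t=S_0$, and if $n\ge1$ then $S_0>1$. In both situations $t\le2S_0$. Since $S_0$ is independent of $(W_0,\bar W_0)$, this case contributes at most
$$2\rho\,\mathbb E[\min(W_0,2);\ \bar W_0=0].$$
When $\bar W_0=0$ and $S_0\le1/4$, we have $B_0-\bar B_0\ge\min(W_0,1/4)$. Also $\mathbf P[S_0\le1/4]\ge1/2$. By (9), the last expectation is $O(\rho^2)$, so the contribution is $O(\rho^3)$.

*Case $e_n>W_0$.* Here $W_n=V_n-V_k$ for some $1\le k\le n$ with $V_k<0$. Since $R_k>0$, we have $e_n\le\epsilon n$. Let
$$J=\min\{k\ge1:R_k+Y_k<0\},\qquad \Sigma=S_J+\dots+S_n.$$
The event $\mathcal E=\{J<N,\ J\le n_0\}$ occurs, and $\Sigma\ge T_n>1/4$.

On $\mathcal E$ we have $0<R_J\le\epsilon n_0\le28$. Since $R_n>0$, it follows that $n\le J+28+\Sigma\le117J\Sigma$. Thus $Q\le234\,\epsilon J\Sigma\,\mathbb I_{\mathcal E}$.

Given the gaps, $J$ is a stopping time for $(R_k)$, and $\mathcal E$ is determined at time $J$. As $R_N\ge-1$, Wald's identity shows that the conditional mean of $N-J$ on $\mathcal E$ is at most $29/\delta$. That of $\Sigma$ is then at most $29\rho/\delta$. Finally, $\mathbb E[J;\mathcal E]\le\mathbb E[n]\le\rho/\delta$ by (7). This case also contributes $O(\rho^3)$. ∎

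### B. Proof of the Upper Bound in Theorem 4

The proof uses three lemmas. The first concerns only the periodic queue, and it produces the constant. Write $U=(1-S)^+$.

**Lemma 4.** *We have $\mathbb E[\bar W\bar I]\le\delta/3$ and $\mathbb E[U;\bar T\le1]\le2\delta$.*

*Proof:* Let $F$ be the distribution function of $\bar W$, which is the maximum of a random walk. For $a,b\ge0$, the strong Markov property gives
$$\mathbf P[\bar W>a+b]\ge\mathbf P[\bar W>a]\,\mathbf P[\bar W>b].$$
Hence $F(a+b)\le F(a)+F(b)$. Integrating over the triangle $a+b\le u$ gives $\int_0^u wF(w)\,dw\le\frac{2u}3\int_0^uF(w)\,dw$. Thus
$$\mathbb E[\bar W(u-\bar W)^+]=\int_0^u(2w-u)F(w)\,dw\le\frac u3\,\mathbb E[(u-\bar W)^+].$$
Integrating over the segment $a+b=u$ gives $uF(u)\le2\,\mathbb E[(u-\bar W)^+]$.

Average both bounds over $u=U\le1$, which is independent of $\bar W$. The result follows because $\bar I=(U-\bar W)^+$. ∎

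The second lemma says that a schedule with small $L$ nearly preserves the sign of $R_n$. Define
$$\phi_n(r)=\mathbb E[(r+Y_n)^+]-r^+.$$
It equals $\mathbb E[(r+Y_n)^-]$ for $r\ge0$, and $\mathbb E[(r+Y_n)^+]$ for $r\le0$. It is nonnegative and 1-Lipschitz, and $\phi_0\equiv0$.

**Lemma 5.** *For all $n\ge1$, $\mathbb E[\phi_n(R_n)]\le2nL$.*

*Proof:* By (1), $e_0\ge W_{-K_0}$. Splitting on $K_0$ gives
$$L\ge\sum_{k\ge0}\mathbb E[W_0;\bar W_0=0]\,\mathbf P[N>k]=\frac1p\,\mathbb E[W_n;\bar W_n=0].$$
If $\bar W_0=0$ and $R_n=\min_{0\le k\le n}R_k$, then $\bar W_n=0$. Also $W_n\ge(R_n+Y_n)^+$. Hence
$$L\ge\mathbb E\big[\phi_n(R_n);\ R_n=\min_{0\le k\le n}R_k\big].\tag{11}$$

Next, if $K_0=n+k$ with $k\ge0$, then (1) gives $e_0\ge(V_{-k})^-$. The event $K_0=n+k$ occurs when the following three independent events do:

- $\bar W_{-n-k}=0$;
- the first $n$ partial sums of $S_j-1$, starting from $j=-n-k$, are positive;
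- the first $k$ partial sums, starting from $j=-k$, are positive.

Summing over $k$, and using $p\,\mathbb E[N]=1$, gives
$$L\ge\mathbb E[\phi_n(R_n);\ N>n].\tag{12}$$

We finish with the rotation argument of [15]. Rotate $(S_0,\dots,S_{n-1})$ cyclically so that the walk restarts at the last minimum of $R_0,\dots,R_n$. The rotated sequence lies in the event in (11) if $R_n\le0$, and in the event in (12) if $R_n>0$. Each of the $n$ rotations preserves $R_n$ and the joint law. So each sign of $R_n$ contributes at most $nL$. ∎

The third lemma turns these sign constraints into a bound for one cycle. Let
$$H(t)=\int_0^{t^+}\min(v,1)\,dv.$$
This function is convex, has slope in $[0,1]$, and equals $t^2/2$ on $[0,1]$.

**Lemma 6.** *Let $n\ge0$ and $q\ge1$ be integers. Let $s,w\ge0$ with $s+w\le1$, and put $u=1-s$. Define*
$$\zeta=\zeta_q(n,w,s)=\max_{0\le k,l\le q}\phi_{kn+l}(kw-lu).$$
*Then*
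$$\mathbb E[H(X)]-\mathbb E[H(s+w+Y_n)]\ \ge\ \tfrac12(1-s-w)(1+s)-\frac1q-3\zeta.$$

*Proof:* Write $h=\mathbb E[H(s+w+Y_n)]$. By Jensen's inequality, $\mathbb E[H(X)]\ge1/2$. If $u=0$, then $h\le1/2+\phi_n(0)$, and the claim follows. Assume $u>0$.

For all real $c,\alpha,\beta$,
$$H(c+\alpha)+H(c+\beta)\le H(c)+H(c+\alpha+\beta)+\alpha^-+\beta^-.\tag{13}$$
Indeed, the second difference of $H$ is nonnegative if $\alpha\beta\ge0$, and its absolute value is always at most $\min(|\alpha|,|\beta|)$.

For $0\le k\le q$, define
$$l_k=\lfloor kw/u\rfloor,\qquad n_k=kn+l_k,\qquad r_k=kw-l_ku\in[0,u),$$
and $h_k=\mathbb E[H(s+r_k+Y_{n_k})]$. Since $w\le u$, we have $l_{k+1}-l_k\in\{0,1\}$.

If $l_{k+1}=l_k$, apply (13) with
$$c=s,\qquad \alpha=r_k+Y_{n_k},\qquad \beta=w+Y_{n_{k+1}}-Y_{n_k}.$$
Here $\mathbb E[\alpha^-]=\phi_{n_k}(r_k)$ and $\mathbb E[\beta^-]=\phi_n(w)$. By stationarity,
$$h_k+h\le h_{k+1}+H(s)+2\zeta.$$

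If $l_{k+1}=l_k+1$, apply (13) with
$$c=s+r_{k+1}+Y_{n_{k+1}},\qquad\alpha=u-r_k-Y_{n_k+1},\qquad\beta=u-w-(Y_{n_{k+1}}-Y_{n_k}).$$
Then $c+\alpha$ has the law of $s+w+Y_n$, while $c+\beta=s+r_k+Y_{n_k}$ and $c+\alpha+\beta=X_{n_k}$. Also $\mathbb E[\alpha^-]=\phi_{n_k+1}(r_k-u)$ and $\mathbb E[\beta^-]=\phi_{n+1}(w-u)$. Hence
$$h_k+h\le h_{k+1}+\mathbb E[H(X)]+2\zeta.$$

Sum over $0\le k<q$, and use $h_q-h_0\le\mathbb E[(r_q+Y_{n_q})^+]\le1+\zeta$. This gives
$$\mathbb E[H(X)]-h\ge\left(1-\frac{l_q}q\right)\big(\mathbb E[H(X)]-H(s)\big)-\frac1q-3\zeta.$$
The result follows from $l_q/q\le w/u$ and $\mathbb E[H(X)]-H(s)\ge u(1+s)/2$. ∎

We can now prove the upper bound. Take any sequence of schedules and service time distributions with $\delta\to0$, $\Delta\ge0$, and $\Delta/\delta$ convergent. We must show that the limit is at most $1/6$.

By (8), $L\le\delta$. Since $\mathbb E[S]\le1$, we may pass to a subsequence along which $S$ converges in distribution to some $S^\infty$ with $\mathbb E[S^\infty]\le1$. There are two cases.

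**1. The case $\mathbf P[S^\infty<1]=0$:** Here $\mathbb E[U]\to0$, so $\mathbb E|S-1|=2\,\mathbb E[U]-\delta\to0$. By Lemma 5,
$$\mathbb E[y^+]=\phi_1(0)\le2L+\mathbb E|S-1|\to0.$$

When $I>0$ we have $B\ge S$. Hence $X^2-B^2=I(X+B)\ge I(2-y^+-U)$. Similarly, $1-\bar B^2=\bar I(2-U+\bar W)$. So (5) gives
$$2\Delta\le\mathbb E[\bar W\bar I]+\mathbb E[U(I-\bar I)]+\mathbb E[y^+I]-2\rho L.$$

Let $\tilde I=V_1-V_0-S_0+X_0$, so that $I=\tilde I+e_1-e_0\le\tilde I+e_1$. Given the service times, $\tilde I$ has mean $\bar I$. Thus $\mathbb E[U(I-\bar I)]\le L$.

If $\bar T>1$, then $\tilde I=0$ and $y^+I\le e_1$. If $\bar T\le1$, then $y^+I\le y^+U$. By Lemma 4, $\mathbb E[y^+I]\le L+2\delta\,\mathbb E[y^+]$. Combining these bounds with the first part of Lemma 4,
$$\frac\Delta\delta\le\frac16+\mathbb E[y^+]+L\longrightarrow\frac16.$$

**2. The case $\mathbf P[S^\infty<1]>0$:** Here $\mathbb E[U]\to\kappa$ for some $\kappa>0$. Since $\delta=\mathbb E[\bar I]\ge p\,\mathbb E[U]$, we have $\limsup p/\delta\le1/\kappa$.

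By the definition of $H$,
$$\tfrac12(X^2-B^2)\ge\big(H(X)-H(T)\big)^+\ge\big(H(X)-H(V+S)\big)^+-e.$$
So (5) gives
$$\Delta\le\mathbb E\Big[\tfrac12(1-\bar T^2)-\big(H(X)-H(V+S)\big)^+;\ \bar T\le1\Big]+\delta L.$$

Condition on the service times, and write $(K,\bar W,S)=(n,w,s)$. Then $V+S$ has the law of $s+w+Y_n$, and $1-\bar T^2=\bar I(1+s+w)$. The integrand is at most $1/2$. Together with Lemma 6, this bounds its conditional mean by
$$\tfrac12\bar W\bar I+\frac1q+\min(1,3\zeta).$$
Lemma 4 and (3) now give
$$\Delta\le\frac\delta6+\delta^2+\frac pq+p\,\mathbb E\big[\min\{1,\ 3\zeta_q(N-1,R_{N-1},S_{N-1})\}\big].\tag{14}$$

We claim that the last expectation tends to $0$ for each fixed $q$. Let $(R^\infty_j)$ be the random walk with steps distributed as $S^\infty-1$. If $r$ is in the support of $R_j^\infty$ and $\epsilon>0$, then Lemma 5 gives
$$\big(\phi_j(r)-\epsilon\big)\,\mathbf P[|R_j-r|<\epsilon]\le2jL\to0.$$
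The probability has a positive lower limit. Hence $\phi_j(r)\to0$ at every such $r$.

By Skorokhod's representation, we may assume that $S_i\to S_i^\infty$ almost surely for all $i$. The walk $R^\infty$ has nonpositive drift and is not identically zero, so it becomes strictly negative at a finite time. Therefore $N$ is almost surely bounded along the sequence.

For fixed $n,k,l$, the variable $kR_n+l(S_n-1)$ converges almost surely to a sum of $kn+l$ points of the support of $S^\infty-1$. This sum lies in the support of $R^\infty_{kn+l}$. Since each $\phi_j$ is 1-Lipschitz, $\zeta_q(N-1,R_{N-1},S_{N-1})\to0$ almost surely. The claim follows by bounded convergence.

Dividing (14) by $\delta$ gives $\lim\Delta/\delta\le1/6+1/(q\kappa)$. Letting $q\to\infty$ completes the proof. ∎
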